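# Which particles survive optimal assignment? A $d^d$ threshold for particle annihilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle annihilation pairs $M$ negative particles with $M$ out of $P$ positive ones and deletes the pairs. Experiments with the SPADE algorithm found that pairing by optimal assignment is less accurate than pairing at random. We explain this in the model of independent uniform particles in $[0,1]^d$ with the Manhattan distance, for $M/P$ bounded away from $0$ and $1$. The governing parameter is $\lambda=dP^{-1/d}$. As $P\to\infty$, the fate of a positive particle becomes a function of its own position if and only if $\lambda\to\infty$. The annihilated particles then fill a sublevel set of an explicit additive score, given by one-dimensional entropic transport. For all $d\ge3$, the bias in total variation has order $\min\{1,\lambda\}$, with constants independent of $d$. Optimal assignment therefore needs more than $d^d$ particles to become asymptotically unbiased, whereas random matching is always unbiased.

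## 1 Introduction

Let $\mathbf x_1,\dots,\mathbf x_P$ and $\mathbf y_1,\dots,\mathbf y_M$ be positive and negative particles in $\mathrm Q=[0,1]^d$, with $M<P$. They define the signed measure
$$\mu=\frac1P\Big(\sum_{i=1}^P\delta_{\mathbf x_i}-\sum_{j=1}^M\delta_{\mathbf y_j}\Big).$$
Particle annihilation gives each negative particle a distinct positive partner and deletes both. If $\mathcal A$ is the index set of the deleted positive particles, the integral of a test function $f$ drops by
$$\mathcal E(f)=\frac1P\Big(\sum_{i\in\mathcal A}f(\mathbf x_i)-\sum_{j=1}^Mf(\mathbf y_j)\Big).$$

The SPADE algorithm of Shao and Xiong [1] was designed against the numerical sign problem and was later applied to Wigner dynamics [2]. It splits the domain until both kinds of particles look uniform in every box, and then annihilates inside each box. Two pairing rules are tested in [1]: random matching, and the assignment of least total Manhattan length. The second rule turned out to be the less accurate one, particularly for large $d$. The deterministic bounds in [1] are the same for all matchings, and no lower bound is given there. We ask which particles survive the optimal assignment, and how large a cluster must be for the survivors to form a fair sample. We answer both questions for an ideal cluster, in which all particles are independent and uniform.

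The theory of random Euclidean matching mainly concerns the optimal cost. Examples are its asymptotics in fixed dimension [3, 4], the growth of the limiting constant with $d$ [5], the role of boundary conditions [6], and the Boolean cube of growing dimension [7]. Closer to our question is hubness, the tendency of central points to be the nearest neighbors of many others in high dimension [8]. In statistics, nearest-neighbor matching has a conditional bias of order $P^{-1/d}$ for fixed $d$ [9], and matching without replacement can be inconsistent when the two distributions differ [10]. We know of no earlier description of the set selected by an optimal assignment in growing dimension. The difficulty is that each particle can be used only once, so the selection is made by competition along augmenting paths.

Our main tool is the entropic self-coupling of the uniform law [11], with mutual information $(\log P)/d$ per coordinate. This choice, and the thresholding of the information density, are borrowed from random coding; see [12] for coding with a prescribed output law. We compute the potential of the coupling and show that the particles of low potential can be matched at negligible extra cost. For bounded $\lambda$, we compare the cube with the torus and study a thin layer along one face.

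Section 2 fixes notation and Section 3 states the results. Section 4 treats stability and the torus, Section 5 the regime $\lambda\to\infty$, and Section 6 the regime of bounded $\lambda$. Section 7 concludes.

## 2 Notations and definitions

All particles are independent and uniform in $\mathrm Q$. We put
$$\alpha=M/P\in[\alpha_0,1-\alpha_0],\qquad \lambda=dP^{-1/d},$$
with $\alpha_0>0$ fixed. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $\alpha_0$ unless stated otherwise. Limits are taken along arbitrary sequences of $(P,M,d)$ with $P\to\infty$. We write $\|\cdot\|$ for the Manhattan norm, $\|\cdot\|_1$ for the norm of $L^1(\mathrm Q)$, and $|\cdot|$ for volume or cardinality. The standard normal density is $\varphi$, and its $\alpha$-quantile is $z_\alpha$.

An **optimal assignment** minimizes the sum of the Manhattan distances between partners. From now on $\mathcal A$ is its set of positive particles, which is almost surely unique by Lemma 1. The other positive particles are the **survivors**. The **annihilation profile** is
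$$s(\mathbf x)=\Pr(1\in\mathcal A\mid \mathbf x_1=\mathbf x).$$
It is invariant under permutations and reflections of the coordinates, and
$$\mathbb E\,\mathcal E(f)=\int f\,(s-\alpha),\qquad \mathbb E\,\big|\mathcal A\,\triangle\,\{i:\mathbf x_i\in B\}\big|=P\,\|s-\mathbb 1_B\|_1 .$$
Thus $\|s-\alpha\|_1$ is the largest bias over all $|f|\le1$. The **star bias** is the largest bias over anchored boxes,
$$\beta=\sup_{\mathbf u\in\mathrm Q}\big|\mathbb E\,\mathcal E(\mathbb 1_{[\mathbf 0,\mathbf u]})\big|.$$
For random matching both biases are zero.

**Definition 1 (The score).** For $0\le\theta<1$ let $G(t)=1-(1-t)e^{\theta t}$. Define $\ell>0$ and $w:[0,1]\to[0,1]$ by
$$\ell\int_0^1G^{-1/2}=\frac12,\qquad \ell\int_0^{w(x)}G^{-1/2}=\Big|x-\frac12\Big|.$$
Put
$$g(x,y)=w(x)+w(y)-\frac{|x-y|}{\ell},\qquad k=\frac{e^{\theta g/2}}{4\ell},\qquad H(\theta)=\iint k\log k .$$
Fix a solution $\theta$ of
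$$d\,H(\theta)=\log P, \tag{2.1}$$
which exists by Lemma 2. The **score** is $W(\mathbf x)=\sum_{j=1}^dw(x_j)$. Its standard deviation on $\mathrm Q$ is $\sigma$, and $S=\{W\le\zeta\}$ is its sublevel set of volume $\alpha$.

For $\theta=0$ one has $w(x)=(2x-1)^2$. As $\theta\to1$, the function $w$ concentrates within distance $O(\ell)$ of the endpoints.

## 3 Statement of main theorems

**Theorem 1 (The survivors).** Let $P\to\infty$.

(a) If $\lambda\to\infty$, then $\mathbb E\,|\mathcal A\,\triangle\,\{i:\mathbf x_i\in S\}|=o(P)$.

(b) If $\lambda$ is bounded, then no sequence of deterministic sets has this property.

For large $\lambda$, the optimal assignment therefore deletes essentially the $M$ positive particles of lowest score. The positions of the negative particles are irrelevant to this choice. Part (a) covers every sample size from arbitrarily slow growth up to $P=(o(d))^d$, and it gives $\|s-\alpha\|_1=2\alpha(1-\alpha)+o(1)$, the largest value possible.

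**Theorem 2 (Sharp order of the bias).** There is $P_0=P_0(\alpha_0)$ such that for all $d\ge3$ and $P\ge P_0$,
$$c\min\{1,\lambda\}\le\|s-\alpha\|_1\le14\min\{1,\lambda\}.$$

So a bias below a small $\varepsilon$ is reached at $P=(\Theta(d/\varepsilon))^d$. The next theorem concerns test functions of the kind used in [1].

**Theorem 3 (Fluctuations and test functions of bounded variation).**

(a) For bounded $f$, $\operatorname{Var}\mathcal E(f)\le4(\sup f-\inf f)^2/P$.

(b) There is $\Lambda=\Lambda(\alpha_0)$ such that $\beta\ge c\lambda^{-1/2}$ whenever $P,\lambda\ge\Lambda$. On the other hand, $\beta\to0$ if $P\to\infty$, $d\ge3$, and either $\lambda\to\infty$ or $\lambda\to0$.

(c) If $P\to\infty$ and $\log P=o(d)$, then in Theorem 1(a) the set $S$ may be replaced by the volume-$\alpha$ intersection of $\mathrm Q$ with a concentric Euclidean ball. For $f_2(\mathbf x)=\sum_jx_j^2$,
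$$\mathbb E\,\mathcal E(f_2)=-\big(\varphi(z_\alpha)+o(1)\big)\sqrt{d/180}.$$

By (a), the fluctuations have Monte Carlo size. By (b), adding particles can make the bias worse. As $d\to\infty$, the star bias tends to zero at $P=2^d$, stays above a constant at $P=\lfloor(d/\Lambda)^d\rfloor$, and tends to zero again at $P=d^{2d}$.

## 4 Stability and comparison with the torus

For index sets $I$ of positive and $J$ of negative particles with $|J|\le|I|$, let $\mathcal A(I,J)$ be the subset of $I$ used by an optimal assignment of $J$ into $I$. The next lemma is a form of the substitutes property of assignment markets [13].

**Lemma 1 (Nested selections).** Almost surely, for both the Manhattan distance and its periodic version, all the sets $\mathcal A(I,J)$ are unique, and
$$\mathcal A(I,J')\subset\mathcal A(I,J)\quad(J'\subset J),\qquad \mathcal A(I,J)\cap I'\subset\mathcal A(I',J)\quad(I'\subset I,\ |I'|\ge|J|).$$

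*Proof.* Suppose one assignment uses $\mathbf x_i$ and another does not. With all other variables fixed, their costs agree for at most two values of the first coordinate of $\mathbf x_i$. This gives uniqueness.

Suppose $i$ violates one of the inclusions. In the symmetric difference of the two optimal assignments, follow the alternating path starting at $i$. It ends at another positive particle, and in the second case all its positive particles lie in $I'$. Exchanging edges along the path gives feasible assignments for both problems with the same combined cost. Both are therefore optimal, which contradicts uniqueness. ∎

*Proof of Theorem 3(a).* By Lemma 1, deleting a negative particle adds one point to the set of survivors, and deleting a positive particle removes one. Hence
$$\text{resampling one particle replaces at most one survivor by another point.}\tag{4.1}$$
Such a resampling changes $\mathcal E(f)$ by at most $2(\sup f-\inf f)/P$. The Efron–Stein inequality [14] bounds the variance by half the sum of the expected squared changes. There are at most $2P$ particles. ∎

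Let $\mathcal A^{\mathbb T}$ be the set selected under the periodic distance. By translation invariance, its profile is the constant $\alpha$.

**Proposition 1 (Cube versus torus).** If $d\ge3$, then $\mathbb E|\mathcal A\setminus\mathcal A^{\mathbb T}|\le7\lambda P$. Consequently $\|s-\alpha\|_1\le14\lambda$.

*Proof.* Take a periodic optimal assignment, breaking ties by indices. Say that a pair *wraps* if its periodic distance is smaller than its Manhattan distance. Delete the wrapping pairs from the full index sets $I,J$, leaving $I',J'$. The remaining pairs are optimal for $(I',J')$ in the periodic distance, and hence in the Manhattan distance. So $\mathcal A(I',J')\subset\mathcal A^{\mathbb T}$. Since also $I\setminus I'\subset\mathcal A^{\mathbb T}$, Lemma 1 gives
$$\mathcal A(I,J')\subset\mathcal A^{\mathbb T}\cap\mathcal A .$$
Thus $|\mathcal A\setminus\mathcal A^{\mathbb T}|$ is at most the number of wrapping pairs.

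After a uniform random translation of the torus, a pair wraps with probability at most its periodic distance. So the expected number of wrapping pairs is at most the expected optimal cost.

We bound this cost by the standard dyadic matching. Keep $M$ positive particles and match as many pairs as possible within dyadic cubes, from level $n=\lfloor d^{-1}\log_2M\rfloor$ up to level $0$. By the Cauchy–Schwarz inequality, on average at most $(2^{ld}M/2)^{1/2}$ negative particles remain after level $l$. The expected cost is therefore at most
$$d\,2^{-n}M+\sum_{l=1}^nd\,2^{1-l}(2^{ld}M/2)^{1/2}\le7dM^{1-1/d}\le7\lambda P.\qquad∎$$

## 5 Selection and entropic transport

### 5.1 The one-dimensional coupling

Write $\hat x=\min\{x,1-x\}$ and $D=|x-y|/\ell$.

**Lemma 2 (Properties of the score).**

(i) The symmetric kernel $k$ is a probability density with uniform marginals.

(ii) We have $\ell\le1/4$, and $\ell\to0$ as $\theta\to1$. Moreover
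$$1-\hat x/\ell\le w(x)\le e^{-\hat x/(2\ell)},\qquad \int w\asymp\operatorname{Var}w\asymp\ell .$$

(iii) We have $e^{-D/2}/(4\ell)\le k\le Ce^{-D/4}/\ell$. Under $k$, each moment of $g$ is bounded uniformly in $\theta$, and $\operatorname{Var}g\ge c$.

(iv) Equation (2.1) has a solution. Every solution satisfies
$$\sigma^2\asymp d\ell\asymp\lambda,\qquad \theta^2\sigma^2\ge c\min\{\lambda,\log P\}.$$
If $\log P=o(d)$, then $\theta\to0$.

*Proof.* (i) If $\theta=0$, then $k=1$. Otherwise put $\tau=2\ell/\theta$ and $b=e^{-\theta w/2}$. We have
$$\ell^2w'^2=G(w),\qquad 2\ell^2w''=G'(w),\qquad G'(t)=e^{\theta t}(1-\theta+\theta t).$$
These identities give
$$b-\tau^2b''=\frac1{\theta b},\qquad \tau b'(0)=b(0),\qquad\tau b'(1)=-b(1).$$
The Green function of $1-\tau^2\partial^2$ with these boundary conditions is $e^{-|x-y|/\tau}/(2\tau)$. Hence
$$b(x)=\int_0^1\frac{e^{-|x-y|/\tau}}{4\ell\, b(y)}\,dy,$$
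which says that $\int k(x,y)\,dy=1$.

(ii) The formulas for $G$ and $G'$ give $\max\{(1-\theta)t,\,t^2/2\}\le G(t)\le t$. So $\ell\le1/4$ always, and $\ell\ge1/6$ when $\theta\le1/2$. At $\theta=1$ we have $G(t)\le et^2/2$, so $\ell\to0$ as $\theta\to1$.

Integrating $w/2\le\ell|w'|\le1$ from the endpoints gives the bounds on $w$. In particular, $w\ge7/8$ on a set of measure $\ell/4$, and $w\le e^{-1/2}$ on a set of measure $1/2$. The estimates for the mean and variance follow.

(iii) The pointwise bounds follow from $0\le w\le1$, using $D\le6$ when $\theta\le1/2$. They give the moment bounds. Also $g\ge-1/8$ on $\{D\le1/8\}$ and $g\le-1$ on $\{3\le D\le7/2\}$. Both sets have $k$-measure at least $c$, so $\operatorname{Var}g\ge c$.

(iv) The function $H$ is continuous, vanishes at $0$, and is positive elsewhere. By (iii), $H=\log(1/\ell)+O(1)$. Hence (2.1) is solvable, $\ell\asymp P^{-1/d}$, and $H\to0$ forces $\theta\to0$.

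For $\theta\ge1/2$, the bound on $\theta^2\sigma^2$ is now immediate. For $\theta\le1/2$ we have $|\log k|\le4\theta$, so $H\le\iint(k-1)^2\le C\theta^2$. In that case $\sigma^2\asymp d$, and so $\theta^2\sigma^2\ge c\log P$. ∎

We also need two general lemmas. The first is a case of the reverse hypercontractivity of Mossel, Oleszkiewicz and Sen [15]. We include a proof valid on arbitrary spaces.

**Lemma 3 (Large sets are linked).** Let $\gamma$ be a probability measure with both marginals equal to $\gamma_1$. Suppose $\gamma\ge\kappa\,\gamma_1\otimes\gamma_1$ with $0<\kappa\le1$. Then for every $n$,
$$\gamma^{n}(A\times B)\ge\big(\gamma_1^{n}(A)\,\gamma_1^{n}(B)\big)^{2/\kappa}.$$

*Proof.* Put $p=\kappa/2$ and $m(t)=p+(1-p)t$. We claim that for $t\ge0$,
$$\log m(t)+p(t-1)\ge(t^p-1)/p .$$
The difference of the two sides vanishes at $1$ and has derivative $(1-p)/m+p-t^{p-1}$. By the weighted AM–GM inequality, this is at most $1/m-t^{p-1}\le0$ for $t\le1$, and at least $m^{p-1}-t^{p-1}\ge0$ for $t\ge1$. The claim follows. Hence $\int\log m(f)\,d\gamma_1\ge\log\|f\|_{L^p}$ for every $f\ge0$ of mean one.

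Write $\gamma=(1-(1-p)^2)\gamma_1\otimes\gamma_1+(1-p)^2\gamma'$, where $\gamma'$ also has marginals $\gamma_1$. For $f,\tilde f\ge0$ of mean one, Jensen's inequality gives
$$\int f\otimes\tilde f\,d\gamma=\int m(f)\otimes m(\tilde f)\,d\gamma'\ge\|f\|_{L^p}\|\tilde f\|_{L^p}.$$
The resulting inequality is homogeneous. It extends to products one coordinate at a time. Apply it to indicators. ∎

**Lemma 4 (Filling).** Let the measure $\gamma$ have a bounded density with respect to a product $\mu_1\otimes\mu_2$ of probability measures. Suppose $\gamma(A\times B)>1$ whenever $\mu_1(A),\mu_2(B)\ge\eta$. Then some measure below $\gamma$ has marginals below $\mu_1,\mu_2$ and mass at least $1-\eta$.

*Proof.* Let $r$ be the density. By weak compactness in $L^2$, there is a function $0\le q\le r$ of largest integral whose marginal densities satisfy $q_1,q_2\le1$. The function
$$q+\frac{(r-q)(1-q_1)(1-q_2)}{1+\sup r}$$
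is also admissible. So $q=r$ almost everywhere on $\{q_1<1\}\times\{q_2<1\}$, and this rectangle has $\gamma$-measure at most $1$. One of its sides therefore has measure less than $\eta$. ∎

### 5.2 Transport into the sublevel set

Assume $\lambda\to\infty$. Then $d$, $\sigma$ and $\theta\sigma$ tend to infinity, and $(W-\int W)/\sigma$ is asymptotically standard normal. To prove Theorem 1(a), we may pass to a subsequence along which $\alpha$ and $\theta$ converge.

Let $L(\mathbf x,\mathbf y)=\sum_j\log k(x_j,y_j)$, and let $(X,Y)$ have the law $\Pi$ with density $e^L$. In this subsection, expectations refer to $\Pi$. With $\bar g=\iint gk$, equation (2.1) gives
$$L=\log P+\tfrac12\theta\sqrt d\,Z,\qquad Z=d^{-1/2}\sum_j\big(g(X_j,Y_j)-\bar g\big).$$
Fix $\varepsilon\in(0,1)$ and put
$$t_*=\log\frac{P}{\theta\sqrt d},\qquad \Omega=\{t_*-2\varepsilon\theta\sigma\le L\le t_*-\varepsilon\theta\sigma\}.$$
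In terms of $Z$, the window $\Omega$ is the interval $[-2\delta,-\delta]$ shifted by $o(1)$, where $\delta=2\varepsilon\sigma/\sqrt d\asymp\varepsilon\sqrt\ell$.

**Proposition 2 (An almost complete transport).** There are functions $q\ge0$, supported on $\Omega\cap(S\times\mathrm Q)$, such that $\sup q=o(P)$ and
$$\iint q\ge1-\varepsilon-o(1),\qquad \int(q_1-1/\alpha)_++\int(q_2-1)_+=o(1).$$
Here $q_1=\int q\,d\mathbf y$ and $q_2=\int q\,d\mathbf x$.

*Proof when $\lim\theta<1$.* In this case constants may depend on the limit. We have $\kappa\le k\le C$ for a fixed $\kappa\in(0,1)$, and $\delta\asymp\varepsilon$. It suffices to show that
$$\liminf\Pi\big((A\times B)\cap\Omega\big)>0\tag{5.1}$$
for all sequences of sets $A,B$ with volumes bounded away from zero. Indeed, Lemma 4 then applies to a large fixed multiple $K$ of $\Pi$ restricted to $\Omega\cap(S\times\mathrm Q)$, with $\mu_1,\mu_2$ uniform on $S$ and $\mathrm Q$. It produces $q\le Ke^{t_*}=o(P)$ with the required marginals.

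Let $T$ be the operator with kernel $k$. On functions of mean zero it has norm at most $1-\kappa$, in both $L^2$ and $L^\infty$. Define
$$a=(\mathrm{Id}+T)^{-1}\Big(\int g(\cdot,y)k(\cdot,y)\,dy-\bar g\Big),\qquad b(x,y)=g(x,y)-\bar g-a(x)-a(y).$$
These functions are uniformly bounded, and $\int bk\,dx=\int bk\,dy=0$. The function $|x-y|$ has positive $L^2$ distance from the additive functions, so $v=\iint b^2k\ge c$. Write $Z=Z_0+Z_1$, where $Z_1=d^{-1/2}\sum_jb(X_j,Y_j)$.

Fix $\xi\in\mathbb R$. As in McLeish's method [16], Taylor expansion and the law of large numbers give
$$e^{i\xi Z_1}-e^{-v\xi^2/2}\prod_j\big(1+i\xi d^{-1/2}b(X_j,Y_j)\big)\to0\quad\text{in }L^1(\Pi).$$
Let $T'$ have kernel $i\xi d^{-1/2}bk$. It annihilates constants, its range consists of functions of mean zero, and its $L^2$ operator norm $\epsilon_d$ tends to zero. Splitting each tensor factor into the constants and their orthogonal complement gives
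$$\|(T+T')^{\otimes d}-T^{\otimes d}\|_{L^2\to L^2}\le\max_{n\ge1}\,n\,\epsilon_d\,(1-\kappa+\epsilon_d)^{n-1}\to0 .$$
Now $\mathbb 1_{A\times B}e^{i\xi Z_0}$ is a bounded function of $X$ times a bounded function of $Y$. Therefore
$$\mathbb E\big[\mathbb 1_{A\times B}e^{i\xi Z}\big]=e^{-v\xi^2/2}\,\mathbb E\big[\mathbb 1_{A\times B}e^{i\xi Z_0}\big]+o(1).$$

The laws of $Z_0$ restricted to $A\times B$ are tight, and their masses are bounded below by Lemma 3. So along subsequences, the law of $Z$ restricted to $A\times B$ converges to a nonzero measure convolved with a nondegenerate Gaussian. Such a limit charges every open interval, which proves (5.1). ∎

*Proof when $\theta\to1$.* Now $\ell\to0$ and $\delta\to0$, while $\delta\sqrt d\to\infty$. The kernel is no longer bounded below, so we alter the coupling only near the boundary.

**Step 1: selection in the boundary coordinates.** Fix a large $R$ and let $\mathcal K=[0,R\ell]^2\cup[1-R\ell,1]^2$. Its $k$-measure satisfies $k(\mathcal K)\asymp R\ell$. Let $\omega$ record, for each $j$, which of the two squares contains $(X_j,Y_j)$, if any. Let $\Gamma=\{j:(X_j,Y_j)\in\mathcal K\}$ and $n=|\Gamma|$. Then $\mathbb En\to\infty$ and $n/\mathbb En\to1$ in probability.

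Given $\omega$, the coordinate pairs are independent. Those in $\Gamma$, reflected into the first square, have a common symmetric law $\gamma$ with marginal $\gamma_1$. On that square $k$ varies by a factor at most $e^{1+R/2}$, so $\gamma\ge e^{-2-R}\gamma_1\otimes\gamma_1$. Put
$$\bar w=\int w\,d\gamma_1,\qquad \widetilde W=\sum_{j\in\Gamma}(w(X_j)-\bar w).$$
For $n\ge1$, let $\zeta_n$ be the conditional $\alpha$-quantile of $\widetilde W$.

Apply Lemmas 3 and 4 to a multiple of $\gamma^n$, with $\mu_2=\gamma_1^n$ and with $\mu_1$ equal to $\gamma_1^n$ conditioned on $\widetilde W\le\zeta_n$. We obtain a weight $\chi=\chi(\omega,X_\Gamma,Y_\Gamma)\in[0,K]$, where $K=K(R,\varepsilon,\alpha_0)$, such that
$$\mathbb E[\chi\mid\omega,Y]\le1,\qquad\mathbb E[\chi\mid\omega,X]\le\alpha^{-1}\mathbb 1\{\widetilde W\le\zeta_n\},\qquad\mathbb E\chi\ge1-\frac\varepsilon2-o(1).\tag{5.2}$$
When $n=0$ we set $\chi=0$ and $\zeta_0=0$.

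**Step 2: $\widetilde W$ approximates the score.** The difference $W(X)-\widetilde W$ is a sum of $d$ independent terms, each equal to $\bar w$ on $\mathcal K$ and to $w(X_j)$ off $\mathcal K$. Since $\bar w\,k(\mathcal K)\le\int w\le C\ell$, we have $\bar w^2k(\mathcal K)\le C\ell/R$. Off $\mathcal K$, either $\hat x>R\ell/2$ or $D>R/2$, so Lemma 2 gives $\iint_{\mathcal K^c}w(x)^2k\le C\ell e^{-cR}$. Hence
$$\mathbb E\Big(W(X)-\int W-\widetilde W\Big)^2\le C\sigma^2/R .$$
In particular, the standard deviation $\tilde\sigma$ of $\widetilde W$ is $(1+O(R^{-1/2}))\sigma$.

The summands of $\widetilde W$ are bounded, so the central limit theorem, applied given $n$, yields $\zeta_n/\tilde\sigma-z_\alpha\to0$ in probability. On the event $\{\widetilde W\le\zeta_n,\ X\notin S\}$ we therefore have
$$0<\frac{W(X)-\zeta}{\sigma}\le\frac{|W(X)-\int W-\widetilde W|}{\sigma}+CR^{-1/2}+o_{\Pi}(1).$$
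Chebyshev's inequality at level $R^{-1/3}$ and the asymptotic normality of $W$ give
$$\limsup\Pi\big(\widetilde W\le\zeta_n,\ X\notin S\big)\le CR^{-1/3}.\tag{5.3}$$

**Step 3: the window is asymptotically independent of the selection.** Let $\mathcal F$ be generated by $(\omega,Y,X_\Gamma)$ or by $(\omega,X,Y_\Gamma)$, and put $p=\Pi(\Omega)$. We claim that
$$p\sim\delta/\sqrt{8\pi},\qquad \Pi(\Omega\mid\mathcal F)/p\to1\quad\text{in }L^1.\tag{5.4}$$
By symmetry, consider the first choice. Given $\mathcal F$, the terms $g(X_j,Y_j)$ are independent. The triples formed by their conditional means $m_j$, variances $v_j$ and third absolute central moments $t_j$ are i.i.d.

Since $\ell\to0$, we have $\hat Y_1/\ell\to\infty$ in probability. When $\hat Y_1/\ell\to\infty$, the pair lies outside $\mathcal K$ and both $w$-terms vanish in the limit. The conditional density of $(X_1-Y_1)/\ell$ then tends to $e^{-|z|/2}/4$ and is dominated by $Ce^{-|z|/4}$. Thus $m_1\to-2$ and $v_1\to4$ in probability, and also in $L^2$ by Lemma 2(iii). It follows that
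$$d^{-1/2}\sum_j(m_j-\bar g)\to0,\qquad d^{-1}\sum_jv_j\to4$$
in probability, while $d^{-1}\sum_jt_j$ is bounded in $L^1$. The Berry–Esseen theorem gives
$$\Pi(\Omega\mid\mathcal F)=(1+o_\Pi(1))\,\delta/\sqrt{8\pi}+O_\Pi(d^{-1/2}),$$
and the same estimate holds without conditioning. Since $\delta\sqrt d\to\infty$, the ratio in (5.4) tends to $1$ in probability. It is nonnegative with mean one, so it converges in $L^1$.

Finally set
$$q=p^{-1}\chi\,\mathbb 1_\Omega\,\mathbb 1_S(\mathbf x)\,e^L .$$
Then $q\le KP/(p\,\theta\sqrt d)=o(P)$. The weight $\chi$ is measurable for both choices of $\mathcal F$, so (5.2) and (5.4) give the bounds on the marginals. Together with (5.3), they give $\iint q\ge1-\varepsilon/2-CR^{-1/3}-o(1)$. Take $R$ large. ∎

### 5.3 From the transport to the optimal assignment

*Proof of Theorem 1(a).* Write $I_S=\{i:\mathbf x_i\in S\}$ and $L_{ij}=L(\mathbf x_i,\mathbf y_j)$. All estimates below hold for large $P$.

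**A good matching exists.** Give the pair $(i,j)$ the weight $q(\mathbf x_i,\mathbf y_j)/P$. The expected total weight is $M\iint q$. Given $\mathbf y_j$, the weight at $j$ has mean $q_2(\mathbf y_j)$. Given $\mathbf x_i$, the weight at $i$ has mean $\alpha q_1(\mathbf x_i)$. In both cases the conditional variance is at most $\sup q/P=o(1)$ times the mean.

By Proposition 2, the expected total excess of the vertex weights over $1$ is $o(P)$. Removing it leaves a fractional matching. The bipartite matching polytope is integral, so there is a matching whose pairs lie in $\Omega$, whose positive particles form a set $\mathcal A^\circ\subset I_S$, and whose size $m$ satisfies
$$\mathbb E\,m\ge(1-2\varepsilon)M .$$

**No matching gains much from $L$.** By Lemma 2(iii) and the Berry–Esseen theorem, under $\Pi$ the variable $L$ falls in any unit interval with probability at most $C/(\theta\sqrt d)$. Hence
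$$\mathbb E(L_{ij}-t_*)_+=\mathbb E_\Pi\big[e^{-L}(L-t_*)_+\big]\le\frac{Ce^{-t_*}}{\theta\sqrt d}=\frac CP .$$
So $\Xi=\sum_{i,j}(L_{ij}-t_*)_+$ has mean at most $CM$. Every matching of size $m$ satisfies $\sum L_{ij}\le mt_*+\Xi$.

**Comparison.** Among all matchings of size $m$, choose one that minimizes the sum of
$$W(\mathbf x_i)-\frac2\theta L_{ij}=\frac{\|\mathbf x_i-\mathbf y_j\|}{\ell}-W(\mathbf y_j)+\text{const}.$$
It is an optimal assignment for the negative particles that it uses. By Lemma 1, its positive particles form a set $\mathcal A^*\subset\mathcal A$.

Put $U_i=(W(\mathbf x_i)-\zeta)/\sigma$, so that $\mathbb EU_i^2\le C$. Comparison with the good matching gives
$$\sum_{\mathcal A^*}U_i\le\sum_{\mathcal A^\circ}U_i+\frac{2\Xi}{\theta\sigma}+4\varepsilon m .$$
Since $U_i\le0$ exactly on $I_S$, it follows that
$$\sum_{\mathcal A^*}(U_i)_+\le\sum_{I_S\setminus\mathcal A^\circ}|U_i|+\frac{2\Xi}{\theta\sigma}+4\varepsilon m .$$
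Now $\mathbb E|I_S\setminus\mathcal A^\circ|=M-\mathbb Em\le2\varepsilon M$ and $\theta\sigma\to\infty$. By the Cauchy–Schwarz inequality, the right side has mean at most $C\sqrt\varepsilon P$.

On average, at most $C\varepsilon^{1/4}P$ particles have $0<U_i\le\varepsilon^{1/4}$. Markov's inequality for the remaining ones gives $\mathbb E|\mathcal A^*\setminus I_S|\le C\varepsilon^{1/4}P$. Finally, $|\mathcal A\setminus\mathcal A^*|=M-m$ and $\mathbb E|I_S|=|\mathcal A|$. Therefore $\mathbb E|\mathcal A\triangle I_S|\le C\varepsilon^{1/4}P$, and $\varepsilon$ was arbitrary. ∎

*Proof of Theorem 3(b) and (c).* Let $P,\lambda\to\infty$. Then $s-\mathbb 1_S\to0$ in $L^2$, so
$$\int W\,(s-\alpha)=-(\varphi(z_\alpha)+o(1))\,\sigma.\tag{5.5}$$

Let $W^+=\sum_jw(x_j)\mathbb 1\{x_j>1/2\}$, $a=\int W^+\asymp\lambda$, and $f=e^{-W^+/a}$. The function $f$ is a product of nonincreasing factors with values in $[0,1]$, so it is an average of indicators of anchored boxes. With $V=W^+/a-1$, we have $|f-e^{-1}(1-V)|\le V^2/2$ and $\int V^2\le C/\lambda$. By reflection symmetry, $W^+$ contributes half of (5.5). Hence
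$$\beta\ge\int f\,(s-\alpha)\ge c\lambda^{-1/2}-C\lambda^{-1}.$$
This holds eventually along every such sequence, which gives $\Lambda$.

If $\lambda\to0$, then $\beta\to0$ by Proposition 1. If $\lambda\to\infty$, consider a box $B=[\mathbf 0,\mathbf u]$ of volume at least $\eta$. A uniform point of $\mathrm Q$ becomes uniform in $B$ when its coordinates exceeding $u_j$ are resampled in $[0,u_j]$. Their expected number is at most $\log(1/\eta)$, so the score changes by $o(\sigma)$ in mean. Thus $|S\cap B|=\alpha|B|+o(1)$ uniformly over such boxes, and $\limsup\beta\le\eta$. This proves (b).

In (c) we have $\theta\to0$, so $w\to(2x-1)^2$ uniformly. The standardized versions of $W$ and $\sum_j(x_j-\frac12)^2$ then differ by $o(1)$ in $L^2$. So their sublevel sets of volume $\alpha$ differ by $o(1)$ in volume, and (5.5) holds for the second function too. Its variance is $d/180$. It differs from $f_2$ by an affine function, which has no bias by reflection symmetry. ∎

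## 6 Boundary layers and lower bounds

In this section $P\to\infty$ and $\lambda\to\lambda_0<\infty$. If $\lambda_0>0$, then $d\to\infty$. Write $\mathbf x=(x_1,\mathbf x')$ and put
$$\rho=\tfrac12(d!/P)^{1/d}\in\Big[\frac\lambda{2e},\frac\lambda2\Big],\qquad h=\rho/d .$$
A Manhattan ball of radius $\rho$ has volume $1/P$ in $\mathbb R^d$ and volume $1/(2Ph)$ in $\mathbb R^{d-1}$.

### 6.1 Neighborhoods near a face

**Lemma 5 (Balls meet the cube).** Fix $K\ge1$ and take a radius at most $K^{1/d}\rho$. Let $\nu(\mathbf x)$ be the fraction of the ball about $\mathbf x$ in $\mathbb R^d$, or about $\mathbf x'$ in $\mathbb R^{d-1}$, that lies in the unit cube. For large $P$, all $x_1$ and all $t>0$,
$$\big|\{\mathbf x':\nu(\mathbf x)<2^{-2-t}\}\big|\le(\lambda_0+1)/t .$$

*Proof.* Let $\mathbf z$ be uniform in the centered ball, of dimension $n$ and radius $r$. Eventually $2r\le\lambda_0+1$. The event $F=\{\max_j|z_j|\le1/2\}$ fails with probability at most $n(1-1/(2r))_+^n\to0$.

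Let $N=\#\{j\ge2:|z_j|>\hat x_j\}$. On $F$, the translated point lies in the cube if these coordinates of $\mathbf z$, and the first one when present, point inward. The signs are independent and fair, so Jensen's inequality gives
$$\nu(\mathbf x)\ge\tfrac14\,2^{-\mathbb E[N\mid F]}.$$
Since $\int N\,d\mathbf x'\le2r$, Markov's inequality finishes the proof. ∎

*Proof of Theorem 1(b).* Pass to a subsequence along which $\lambda$ converges. By Lemma 1, the nearest positive neighbor of any negative particle is annihilated. With probability at least $1-e^{-\alpha\nu(\mathbf x)}$, some negative particle lies within distance $\rho$ of $\mathbf x$. With probability at least $(1-1/P)^{P-1}\ge1/e$, no other positive particle lies within distance $\rho$ of the first such negative particle. Hence
$$s(\mathbf x)\ge(1-e^{-\alpha\nu(\mathbf x)})/e .$$
By Lemma 5, $s$ is bounded away from zero outside a set of volume $\alpha_0/2$. But $\|s-\mathbb 1_B\|_1\to0$ would force $\int_{B^c}s\to0$ with $|B^c|=1-\alpha+o(1)$. ∎

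**Lemma 6 (Survivors near a face).** Suppose $d\ge3$ and $\|s-\alpha\|_1\to0$. For every $\eta>0$ there is $K\ge1$ with the following property for large $P$. If $\mathbf y'$ is uniform and independent of the particles, then with probability at least $1-\eta$, every point $(y_1,\mathbf y')$ with $0\le y_1\le h$ has a survivor within distance $K^{1/d}\rho$.

*Proof.* Let $B_{\mathbf y}$ be the intersection of $\mathrm Q$ with the ball of radius $V^{1/d}\rho$ about $\mathbf y$, and let $N_{\mathbf y}$ count the survivors in it. Put $F(\mathbf y)=\Pr(N_{\mathbf y}=0)$. It suffices to find $V,T\ge1$ such that $F$ has average at most $\eta$ over $\{y_1\le Th\}$. Then $K=Ve^T$ works, because moving $y_1$ changes distances by at most $Th$.

Suppose first that $\lambda_0>0$. A given point lies in $B_{\mathbf y}$ for a set of $\mathbf y$ of volume at most $V/P$. So (4.1) and the Efron–Stein inequality give $\int\operatorname{Var}N_{\mathbf y}\,d\mathbf y\le2V$. Also
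$$\int\big|\mathbb EN_{\mathbf y}-(1-\alpha)V\nu(\mathbf y)\big|\,d\mathbf y\le V\|s-\alpha\|_1\to0 .$$
By Lemma 5 and Chebyshev's inequality, $\limsup\int F$ tends to zero as $V\to\infty$. By permutation symmetry, the average of $F$ over $\{y_1\le h\}$ equals
$$\frac1\rho\int F(\mathbf y)\,\#\{j:y_j\le h\}\,d\mathbf y\le\Big((1+1/\rho)\int F\Big)^{1/2}.$$
Since $\rho$ is bounded below, we may take $T=1$ and $V$ large.

Now suppose that $\lambda_0=0$. On the torus, the points exchanged in (4.1) have translation-invariant laws. The number of torus survivors in any set $B$ therefore has mean $(1-\alpha)P|B|$ and variance at most $2P|B|$. So $B_{\mathbf y}$ contains no torus survivor with probability at most $C/(V\nu(\mathbf y))$. By Lemma 5, the average of this probability over $\{y_1\le Th\}$ is below $\eta/2$ for a large $V$ that does not depend on $T$.

A torus survivor also survives in the cube unless it belongs to $\mathcal A\setminus\mathcal A^{\mathbb T}$. By Proposition 1, the probability that $B_{\mathbf y}$ contains such a particle has integral at most $7\lambda V$ over $\mathrm Q$. Consider the $d$ disjoint sets on which one specified coordinate, and no other, is at most $Th$. They contribute equally to this integral, and each has volume $(1-o(1))Th$. The average over $\{y_1\le Th\}$ is thus at most $CV/T+o(1)$. Take $T$ large. ∎

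### 6.2 Moving a particle inward

A particle very close to a face comes nearer to almost all of its possible partners when it moves inward. This forces $s$ to increase across a layer of width comparable to $h$.

*Proof of Theorem 2.* The upper bound follows from Proposition 1. If the lower bound fails, there is a sequence with $P\to\infty$, $d\ge3$ and $\|s-\alpha\|_1=o(\min\{1,\lambda\})$. By Theorem 1(a), we may assume that $\lambda\to\lambda_0<\infty$. Constants may now depend on $\lambda_0$.

Fix $\varepsilon=\alpha_0/8$ and $0<\delta\le\varepsilon$, and put $r=\delta h$.

**Step 1: two slabs have the same average.** Let $n(\mathbf x)$ count the coordinates in $[0,r]$. It is binomial with mean $\delta\rho$. By symmetry, the average of $s-\alpha$ over $\{x_1\le r\}$ equals $(\delta\rho)^{-1}\int n\,(s-\alpha)$. For each $t>0$, its absolute value is at most
$$\frac{t\,\|s-\alpha\|_1}{\delta\rho}+\frac{1+\delta\rho}{t}.$$
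So it tends to zero. The same holds for the slab $\{r\le x_1\le2r\}$.

Place the first positive particle at $\mathbf x$, uniform in $\{x_1\le r\}$. Let $\psi(\mathbf x)$ be the least cost of an assignment that uses it, minus the least cost of one that does not. Almost surely, the particle is annihilated exactly when $\psi(\mathbf x)<0$.

Break all ties between assignments by a fixed order. The *partner* of $\mathbf x$ is its partner in the first cheapest assignment that uses it. We need three facts.

- The function $\psi$ is $1$-Lipschitz. Where the partner is $\mathbf y_j$, it equals $\|\mathbf x-\mathbf y_j\|-u_j$, with $u_j$ independent of $\mathbf x$.
- Moving $\mathbf x'$ straight toward the partner's $\mathbf y_j'$ does not change the partner. Indeed, the chosen assignment becomes cheaper at unit rate, and no other does so faster.
- For every $j$, we have $\psi(\mathbf x)\le\|\mathbf x-\mathbf y_j\|-\min_{i\ge2}\|\mathbf x_i-\mathbf y_j\|$. To see this, reassign $\mathbf y_j$ to $\mathbf x$.

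Call a negative particle *shallow* if its first coordinate is at most $2r$. Let $E$ be the event that $|\psi(\mathbf x)|\le r$ and the partner is shallow. Moving $\mathbf x$ to $\mathbf x+r\mathbf e_1$ raises $\psi$ by at most $r$. It lowers $\psi$ by $r$ if the partner is not shallow. Thus $\psi(\mathbf x+r\mathbf e_1)<0$ on $\{\psi(\mathbf x)<r\}\setminus E$. Comparing the two slab averages gives
$$\Pr(0\le\psi<r)\le\Pr(E)+o(1).\tag{6.1}$$

**Step 2: the left side is at least $c\delta$.** Call a negative particle *good* if its first coordinate is at most $\varepsilon h$ and no $\mathbf x_i$ with $i\ge2$ lies within distance $\varepsilon^{1/d}\rho$ of it. Put
$$\rho'=(1-1/d)\,\varepsilon^{1/d}\rho,\qquad\rho''=K_0^{1/(d-1)}\rho .$$
By the third fact, $\psi(\mathbf x)<0$ whenever $\|\mathbf x'-\mathbf y_j'\|<\rho'$ for a good $\mathbf y_j$.

The number of negative particles with first coordinate at most $\varepsilon h$ and $\|\mathbf x'-\mathbf y_j'\|\le\rho''$ is binomial with mean $\alpha\varepsilon K_0\nu(\mathbf x)/2$. By Lemma 5, we can fix $K_0$, independent of $\delta$, so that there is such a particle with probability at least $1-\varepsilon$. The first one is good with probability at least $1-\varepsilon$.

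Condition on $x_1$ and on the other particles. Divide $[0,1]^{d-1}$ into the Voronoi cells of the good points $\mathbf y_j'$, breaking ties by indices. These cells are star-shaped. As in Kneser's argument for parallel sets [17], we use polar coordinates in each cell, with radial measure $t^{d-2}dt$.

Suppose that a ray reaches $\psi\ge r$ inside its cell at a radius at most $\rho''$. Then it spends length at least $r$ in $\{0\le\psi<r\}$, at radii at least $\rho'$. This part has radial measure at least $r\rho'^{\,d-2}$, while the whole ray up to radius $\rho''$ has measure $K_0\rho^{d-1}/(d-1)$. The ratio is at least $\delta\varepsilon/(2eK_0)$. Hence
$$\Pr(0\le\psi<r)\ge\frac{\delta\varepsilon}{2eK_0}\big(\Pr(\psi\ge r)-2\varepsilon\big).$$
By Step 1, $\Pr(\psi\ge0)=1-\alpha+o(1)$. So eventually
$$\Pr(0\le\psi<r)\ge c\delta,\tag{6.2}$$
with $c$ independent of $\delta$.

**Step 3: the right side is much smaller.** Let $t=\|\mathbf x'-\mathbf y_j'\|$, where $\mathbf y_j$ is the partner. By the first fact, the event $E$ confines $t$ to an interval $[R_j-r,R_j+r]$, with $R_j$ independent of $\mathbf x'$.

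The part of this shell with $t\le\rho$ has volume at most $\delta/(Ph)$. On average there are $2\delta hM$ shallow particles, so this part contributes at most $2\delta^2$ to $\Pr(E)$.

Now consider a ray from $\mathbf y_j'$ that contains a point of $E$ with partner $\mathbf y_j$ and $t>\rho$. By the second fact, its initial segment $t<R_j-r$ has the same partner and has $\psi<0$. The ratio of the measure of the shell to that of this segment is at most
$$\Big(1+\frac{2r}{\rho-2r}\Big)^{d-1}-1\le C\delta .$$
Therefore
$$\Pr(E)\le2\delta^2+C\delta\,\Pr(\psi<0\text{ and the partner is shallow}).\tag{6.3}$$

Fix $\eta>0$ and take $K$ from Lemma 6. The probability that some shallow particle lies within distance $K^{1/d}\rho$ of $\mathbf x$ is at most $K\delta$.

Suppose instead that the optimal assignment gives $\mathbf y_j$ an edge longer than $K^{1/d}\rho$. Deleting $\mathbf y_j$ lowers the optimal cost by at least this length. So the system without $\mathbf y_j$ has no survivor within distance $K^{1/d}\rho$ of $\mathbf y_j$. That system is independent of $\mathbf y_j$, and adding a fresh negative particle to it can only remove a survivor. By Lemma 6, the expected number of shallow particles with such an edge is at most $2rM\eta$.

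These particles have distinct partners, and the slab $\{x_1\le r\}$ contains $rP$ positive particles on average. By exchangeability, the last probability in (6.3) is therefore at most $K\delta+2\eta$.

Combining (6.1)–(6.3), letting $P\to\infty$ and dividing by $\delta$ gives
$$c\le2\delta+C(K\delta+2\eta).$$
This is false if we choose first $\eta$ and then $\delta$ small enough. ∎

## 7 Conclusion and discussion

In a uniform cluster with $P\to\infty$, optimal assignment is asymptotically unbiased exactly when $dP^{-1/d}\to0$ (for $d\ge3$). It acts as a deterministic filter exactly when $dP^{-1/d}\to\infty$. The filter removes the particles of low score and leaves those nearer the boundary. This supports the use of random matching in SPADE.

The sign in Theorem 3(c) agrees with the data in [1]. For $d=36$, $10^6$ particles and clustering parameter $0.08$, the estimate for $f_2$ is $67.83$ before annihilation. It is $70.17$ after averaged random matching and $72.31$ after optimal assignment. The particles in that experiment are neither independent nor exactly uniform in each cluster, so the agreement is only qualitative.

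Our theorems concern a single ideal cluster and the Manhattan distance. They do not identify the limit of $s$ when $\lambda$ tends to a positive constant, and we have not proved that the lower bound $\lambda^{-1/2}$ on the star bias is sharp.

## References

[1] S. Shao and Y. Xiong, SPADE: Sequential-clustering particle annihilation via discrepancy estimation, arXiv:2005.05129.

[2] Y. Xiong and S. Shao, Overcoming the numerical sign problem in the Wigner dynamics via adaptive particle annihilation, arXiv:2008.05161.

[3] M. Ajtai, J. Komlós and G. Tusnády, On optimal matchings, *Combinatorica* 4 (1984).

[4] M. Goldman and D. Trevisan, Convergence of asymptotic costs for random Euclidean matching problems, arXiv:2009.04128.

[5] M. Talagrand, Matching random samples in many dimensions, *Ann. Appl. Probab.* 2 (1992).

[6] M. Huesmann and A. Wachtel, Asymptotic transportation cost of the optimal matching subject to different boundary conditions, arXiv:2611.17066.

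[7] S. Feng, Optimal matching problem on the Boolean cube, arXiv:2503.16713.

[8] M. Radovanović, A. Nanopoulos and M. Ivanović, Hubs in space: popular nearest neighbors in high-dimensional data, *J. Mach. Learn. Res.* 11 (2010).

[9] A. Abadie and G. Imbens, Large sample properties of matching estimators for average treatment effects, *Econometrica* 74 (2006).

[10] F. Sävje, On the inconsistency of matching without replacement, *Biometrika* 109 (2022).

[11] C. Léonard, A survey of the Schrödinger problem and some of its connections with optimal transport, *Discrete Contin. Dyn. Syst.* 34 (2014).

[12] N. Saldi, T. Linder and S. Yüksel, Randomized quantization and source coding with constrained output distribution, *IEEE Trans. Inform. Theory* 61 (2015).

[13] A. Kelso and V. Crawford, Job matching, coalition formation, and gross substitutes, *Econometrica* 50 (1982).

[14] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

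[15] E. Mossel, K. Oleszkiewicz and A. Sen, On reverse hypercontractivity, *Geom. Funct. Anal.* 23 (2013).

[16] D. McLeish, Dependent central limit theorems and invariance principles, *Ann. Probab.* 2 (1974).

[17] M. Kneser, Über den Rand von Parallelkörpern, *Math. Nachr.* 5 (1951).
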